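# Short Update Paths for the Hitchcock Transportation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In a Hitchcock transportation problem with $n$ unit supplies and $k$ demand points, moving one unit of demand can change the destinations of $k-1$ supplies. We ask how small the worst case over all demands can be if the costs may be chosen, subject only to general position. For $n\ge k\ge4$, we construct costs for which it is $2^{O(\sqrt{\log k\log\log n})}$. The same bound holds for the $\ell_1$ Lipschitz constant of the optimal solution as a function of real supplies and demands. Conversely, for all costs in general position, the worst case is $\Omega(\min\{k,\log n\}^c)$ for an absolute constant $c>0$. Hence, for $n\ge k\to\infty$, a worst case of $k^{o(1)}$ is attainable if and only if $\log n=k^{o(1)}$.

## 1 Introduction

Suppose that $n$ files of sizes $\omega_1,\dots,\omega_n$ fill $k$ storage devices of sizes $\lambda_1,\dots,\lambda_k$. Keeping a unit of file $j$ on device $i$ costs $\alpha_{i,j}$. The system always uses the allocation that solves the Hitchcock transportation problem

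$$\text{Minimize}\quad \sum_{i=1}^k\sum_{j=1}^n\alpha_{i,j}y_{i,j}\tag{1}$$

subject to

$$\sum_{j=1}^n y_{i,j}=\lambda_i,\qquad \sum_{i=1}^k y_{i,j}=\omega_j,\qquad y_{i,j}\ge0.\tag{2}$$

All sizes are nonnegative, and $\sum_i\lambda_i=\sum_j\omega_j$. If one device loses a unit of space and another gains one, a file must leave the first device. It may displace a second file, which displaces a third, and so on.

Such paths are the basic step of the algorithm of Tokuyama and Nakano [11]. They put the costs in general position by a symbolic perturbation [5], describe the optimum by a vector of $k$ numbers called a *splitter*, and update it by pushing flow along a path through at most $k-1$ boundary points. Any perturbation serves their purpose. However, when many costs are equal, it is the perturbation that decides which files move. Can it be chosen so that *every* update path is short, whatever the sizes turn out to be?

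To make this precise, let all $\omega_j=1$. The *switching cost* of a cost matrix in general position is the largest number of files that change device between two integer demand vectors differing by the transfer of one unit. Let $L(n,k)$ be its minimum over all such matrices. Since scaling a matrix changes nothing, this is also the minimum over perturbations of the instance in which all costs are equal.

Switching cost has been studied for arbitrary rules that map demands to assignments. Su, Su, Dornhaus and Lynch [9] obtain $k-1$, and Su and Wein [10] prove constant lower bounds. Berger, Kuszmaul, Polak, Tidor and Wein [1] obtain $O(\log n\log nk)$ and a superconstant lower bound, but their rule is not derived from a cost matrix. They also analyze a random priority rule, which does minimize a cost. Its logarithmic bound holds with high probability for each fixed pair of demands, and not for all pairs at once. For rules that minimize a cost, we know of no earlier worst-case bound of $o(k)$ when $n\ge k$.

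Such rules have useful properties that an arbitrary rule need not have. Apart from at most $k-1$ files, each file can be located from its own costs and the splitter. Sizes may be real. Moreover, deleting files together with the space they occupy moves nothing else.

We prove that, for $n\ge k\ge4$ and absolute constants $c,C>0$,

$$\tfrac18\min\{k,\log n\}^{c}\ \le\ L(n,k)\ \le\ 2^{C\sqrt{\log k\,\log\log n}}.\tag{3}$$

Logarithms are to base 2. Thus update paths of length $k^{o(1)}$ can be guaranteed exactly when $\log n=k^{o(1)}$. The upper bound extends to real sizes, and to tie-breaking for hierarchical costs with an extra factor for the height. It borrows from [1] the idea of hashing both sides into bins with a disperser. It does not improve the bound of [1] for unrestricted rules.

## 2 Geometric interpretation of an update

We use the model of [11]. File $j$ is the point $p(j)=(\alpha_{1,j},\dots,\alpha_{k,j})$, and $S$ is the family of these points. A splitter $G=(g_1,\dots,g_k)$ divides $\mathbb R^k$ into the closed regions

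$$T(G;i)=\{x:\ x_i-g_i\le x_h-g_h\text{ for all }h\}.$$

We regard the $n$ points and the $k$ region indices as two kinds of *nodes*. A *pair* consists of one node of each kind, and $\alpha(u,v)=\alpha(v,u)$ is its cost. The *incidence graph* $I(G)$ joins $p$ to $i$ when $p\in T(G;i)$.

We call $S$ *simple*, or in general position, if $I(G)$ is a forest for every $G$. In that case,

$$\alpha(p,i)+\alpha(p',i')\ne\alpha(p,i')+\alpha(p',i)\qquad(p\ne p',\ i\ne i').\tag{4}$$

Otherwise we could put both points on the boundary between $i$ and $i'$, make the other coordinates of $G$ very negative, and obtain a 4-cycle.

We need two consequences of linear programming duality (compare Theorems 1 and 2 of [11]). A feasible solution supported on some $I(G)$ is optimal. Also, for given sizes, there is a $G$ such that every optimal solution is supported on $I(G)$. On a forest the equations (2) determine the solution. Hence, for simple $S$, the optimum $y(\omega,\lambda)$ is unique, and it is integral when the sizes are. We write $\ell(S)$ for the switching cost.

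A *path* $v_0,\dots,v_m$ is a sequence of distinct nodes of alternating kinds. It is *tight* if it is contained in some $I(G)$. For $s<t$ with $t-s$ odd, put

$$\sigma(s,t)=\alpha(v_s,v_t)-\sum_{r=s}^{t-1}(-1)^{r-s}\alpha(v_r,v_{r+1}).\tag{5}$$

**Lemma 1.** *A path is tight if and only if all $\sigma(s,t)\ge0$.*

*Proof.* If numbers $\varphi(v_r)$ satisfy $\varphi(v_r)+\varphi(v_{r+1})=\alpha(v_r,v_{r+1})$ along the path, then $\sigma(s,t)=\alpha(v_s,v_t)-\varphi(v_s)-\varphi(v_t)$.

For a path in $I(G)$, take $\varphi(i)=g_i$ and $\varphi(p)=\min_i(\alpha(p,i)-g_i)$. This gives $\sigma\ge0$. Conversely, suppose $\sigma\ge0$ and choose any such $\varphi$. Put $g_i=\varphi(i)$ for the regions on the path, and make the other $g_i$ very negative. Then the path lies in $I(G)$. □

**Theorem 2.** *If $S$ is simple, then $\ell(S)$ is the largest number of points on a tight path whose two ends are regions. Moreover, for all feasible real sizes,*

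$$\|y(\omega,\lambda)-y(\omega',\lambda')\|_1\le(\ell(S)+1)\bigl(\|\omega-\omega'\|_1+\|\lambda-\lambda'\|_1\bigr).$$

*Proof.* Let $\ell^*$ be that largest number, attained by $i_0,p_1,i_1,\dots,p_{\ell^*},i_{\ell^*}$ in $I(G)$. Assign each other point to a region containing it. Then send either every $p_t$ to $i_{t-1}$, or every $p_t$ to $i_t$. Both assignments are optimal for their own demands, which differ by one transfer. Thus $\ell(S)\ge\ell^*$.

Next, move along the segment from $(\omega,\lambda)$ to $(\omega',\lambda')$. For each incidence graph, the sizes that admit a feasible solution supported on it form a closed subsegment. Finitely many of these cover the segment. It therefore suffices to bound the change when both solutions lie on one forest.

Their difference is then a flow on that forest. It decomposes into path flows of total value $\frac12(\|\omega-\omega'\|_1+\|\lambda-\lambda'\|_1)$, each joining two nodes whose sizes changed. Each path is tight, so it has at most $2\ell^*+2$ edges. This proves the inequality with $\ell^*$ in place of $\ell(S)$.

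If $\omega=\omega'$, the paths end at regions and have at most $2\ell^*$ edges. A unit transfer then changes $y$ by at most $2\ell^*$ in norm, so $\ell(S)\le\ell^*$. □

For simple $S$, the incidence graphs that are spanning trees are the maximal simplices of a regular triangulation of $\Delta_{n-1}\times\Delta_{k-1}$ [3, 4]. Their degree vectors are studied in [8], and their shapes for random Euclidean costs in [2]. By Theorem 2, our question asks how small the largest diameter of these trees can be.

## 3 Hashing method

This section establishes the upper bound in (3).

**Theorem 3.** *For $n\ge k\ge4$, we have $L(n,k)\le2^{O(\sqrt{\log k\log\log n})}$ and $L(n,k)=O(\sqrt{k\log n})$.*

Given a linear order $\prec$ on the $nk$ pairs, give the $r$-th pair the cost $-2^{-r}$, and let $S_\prec$ be the resulting point set. In a signed sum of distinct costs, the first pair determines the sign. A cycle in $I(G)$ would have alternating sum zero, so $S_\prec$ is simple.

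We call a path $v_0,\dots,v_m$ a *chain* if, for every $s$, the edge $e_s=v_sv_{s+1}$ is the first of all pairs formed by $v_s,\dots,v_m$. Its length is $m$. The edges of a chain increase, and its subpaths are chains.

**Lemma 4.** *Every chain is tight in $S_\prec$, and every tight path is a chain followed by a reversed chain. Hence $\ell(S_\prec)$ is at most the largest length of a chain.*

*Proof.* Let $t-s\ge3$ be odd, and close $v_s,\dots,v_t$ into a cycle with the pair $v_sv_t$. By (5), $\sigma(s,t)\ge0$ if and only if the first pair of this cycle is an edge $e_r$ with $r-s$ even. In a chain the first pair is $e_s$, so chains are tight.

In a tight path, the case $t=s+3$ shows that no edge precedes both of its neighbors. The edges therefore increase and then decrease, where either part may be empty. In the increasing part, the first pair of the cycle can only be $e_s$ or $v_sv_t$, and tightness excludes the latter. Thus this part is a chain. The decreasing part is symmetric.

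Finally, a path between two regions has twice as many edges as points, and we apply Theorem 2. □

The two obvious orders fail when $n\ge k$. If the pairs are listed point by point, with the regions in their natural order, then $1,p(1),2,p(2),\dots,k$ is a chain. This is the northwest corner rule, and its switching cost is $k-1$.

A uniformly random order also has polynomially long chains. Give the pairs independent uniform keys in $[0,1]$, and put $m=\lfloor k^{1/4}\rfloor$ and $\delta=k^{-4/5}$. At step $s=0,\dots,m-1$, scan the pairs from $v_s$ to unused nodes until a key in $[s\delta,(s+1)\delta)$ appears. Each step fails with probability at most $(1-\delta)^{k-m}$. Each of the at most $m^2$ other pairs on the resulting path has key below $m\delta$ with conditional probability at most $m\delta/(1-\delta)$. So we obtain a chain of length $m$ with probability $1-o(1)$.

Our order is built from many overlapping complete bipartite blocks. We need the following standard existence statement for strong dispersers. Put $N=n+k$ and $M=\lceil24\log N\rceil$.

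**Lemma 5.** *For each integer $B\ge2$, there are maps $\eta_1,\dots,\eta_M$ from the nodes to $\{1,\dots,2B\}$ with the following property. For any two sets $U,V$ of $10B$ nodes each, some $t$ satisfies $|\eta_t(U)\cap\eta_t(V)|>B$.*

*Proof.* Put $K=2B$, and choose the maps independently and uniformly. Call a map *bad* for a set $U$ of $5K$ nodes if it takes at most $3K/4$ values on $U$. This has probability at most $2^K(3/4)^{5K}\le2^{-K}$.

Since $K\ge4$, the probability that at least $M/2$ maps are bad for $U$ is at most

$$2^M2^{-KM/2}\le2^{-KM/4}\le N^{-6K}.$$

There are at most $N^{5K}$ sets $U$. Thus, with probability at least $1-N^{-K}$, every set has fewer than $M/2$ bad maps. For any $U$ and $V$, some map is then bad for neither, and the two images share more than $K/2$ values. □

Fix integers $B_1,\dots,B_r\ge2$ whose product is at least $k$. For each $B_d$, take maps $\eta^d_1,\dots,\eta^d_M$ from Lemma 5. The following procedure orders the pairs between a set $X$ of points and a set $Y$ of at most $B_dB_{d+1}\cdots B_r$ regions.

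**Procedure Order**$(X,Y,d)$

```
1.      Q = empty list;
2.      if d < r then
          for t = 1 to M                         { stage t }
            for b = 1 to 2B_d                    { bin b }
2.1.          X' = the points of X mapped to b by η^d_t;
2.2.          Y' = the regions of Y mapped to b by η^d_t;
2.3.          if |Y'| ≤ |Y|/B_d then             { the bin is light }
2.3.1.          append to Q those pairs of Order(X', Y', d+1)
                that are not yet in Q, keeping their order;
3.      append the remaining pairs in any order; { last stage }
4.      return Q;
```

The point of the construction is that a chain can use only one bin in each stage. The number of stages is logarithmic, however small we make the bins.

**Proposition 6.** *In the order obtained from all points, all regions and $d=1$, every chain has length at most $20\sum_{d=1}^rM^{d-1}B_d$.*

*Proof.* Let $f_d$ be the largest length of a chain in an order returned at depth $d$. At depth $r$ there are at most $B_r$ regions, so $f_r\le2B_r$. It suffices to prove

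$$f_d\le Mf_{d+1}+20B_d\qquad(d<r).\tag{6}$$

Take a chain at depth $d$. Since its edges increase, those appended in any one stage form a subchain $P$. No pair formed by the nodes of $P$ precedes the first edge of $P$. In particular, *no such pair was appended in an earlier stage*.

Suppose that $P$ belongs to stage $t\le M$. Consecutive edges share a node, so all nodes of $P$ lie in one light bin of $\eta^d_t$. Every pair formed by these nodes was therefore appended in stage $t$, in the relative order given by the recursive call for that bin. Thus $P$ is also a chain of the recursive order, and its length is at most $f_{d+1}$.

Suppose that $P$ belongs to the last stage and has length at least $20B_d$. Then it contains at least $10B_d$ nodes of each kind. By Lemma 5, for some $t$, more than $B_d$ bins of $\eta^d_t$ contain both a point and a region of $P$. Fewer than $B_d$ bins contain more than $|Y|/B_d$ regions, so one of the shared bins is light. A pair formed by nodes of $P$ was then appended by the end of stage $t$, a contradiction.

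Adding over the stages gives (6). □

*Proof of Theorem 3.* Put $a=\sqrt{\log k\log M}$, $r=\lceil(\log k)/a\rceil$, and $B_d=\lceil2^a\rceil$ for every $d$. Then $B_1\cdots B_r\ge k$ and $M^{r-1}\le2^a$. By Proposition 6, every chain has length at most

$$F(n,k):=80\cdot4^{a}=2^{O(\sqrt{\log k\log\log n})}.$$

Lemma 4 gives the first bound.

If $M\le k$, the choice $r=2$, $B_1=\lceil\sqrt{kM}\rceil$ and $B_2=\lceil\sqrt{k/M}\rceil+1$ gives $O(\sqrt{kM})$. If $M>k$, this already follows from $\ell(S)\le k-1$. □

In particular, $\Delta_{k-1}\times\Delta_{k-1}$ has a regular triangulation in which every tree has diameter $k^{o(1)}$.

A small perturbation cannot achieve this for arbitrary given costs. For example, the costs $-ij$ have a path through all regions with $\sigma(s,t)>0$ whenever $t-s\ge3$, and this path remains tight. It can be achieved for a shallow storage hierarchy.

**Definition.** The costs are *hierarchical of height $H$* if the following holds. Each node is placed at a leaf of a rooted tree whose leaves all have depth $H$. A pair whose lowest common ancestor has height $h$ costs $a_h$, where $a_0\le\dots\le a_H$.

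**Corollary 7.** *Let $n\ge k\ge4$, and let $\alpha$ be hierarchical of height $H$. There is a matrix $\beta$ such that, for every $\varepsilon>0$, the costs $\alpha+\varepsilon\beta$ are simple and have switching cost at most $(H+1)F(n,k)$. For all sizes, their optimal solution is also optimal for $\alpha$.*

*Proof.* Order the pairs by the height of their lowest common ancestor, and break ties by the order $\prec$ that gave $F(n,k)$. Let $\beta$ assign the cost $-2^{-r}$ to the $r$-th pair.

In a chain, the edges of height $h$ form a subchain lying under one tree vertex of height $h$. No pair formed by its nodes has smaller height, so it is a chain for $\prec$. By Lemma 4, $\beta$ has switching cost at most $(H+1)F(n,k)$.

Let $y$ be the greedy solution, which scans the pairs in order and ships as much as possible over each. If $y'\ne y$ is feasible, then $y$ exceeds $y'$ on the first pair where they differ. A cycle of $y-y'$ through that pair improves $y'$ for $\beta$. Thus $y$ is the unique optimum for $\beta$.

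Within each subtree, $y$ ships the minimum of the supply and the demand in that subtree. For every $h$, it therefore maximizes the amount shipped over pairs of height at most $h$. So $y$ is also optimal for $\alpha$, and it is the unique optimum for $\alpha+\varepsilon\beta$.

Uniqueness for all sizes implies simplicity, since the two perfect matchings of a cycle in $I(G)$ would both be optimal. The switching cost equals that of $\beta$. □

## 4 Lower bounds for the case of many points

Theorem 3 gives $k^{o(1)}$ when $\log n=k^{o(1)}$. We now show that this condition is necessary for all simple point sets, and not only for those of the form $S_\prec$.

**Theorem 8.** *There is an absolute constant $c>0$ such that every simple $S$ with $n,k\ge2$ satisfies $\ell(S)\ge\frac18\min\{k,\log n\}^c$.*

Together with Theorem 3, this gives the following.

**Corollary 9.** *For $n\ge k\to\infty$, we have $L(n,k)=k^{o(1)}$ if and only if $\log n=k^{o(1)}$.*

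The lower bound in [1] also rests on Ramsey's theorem. Here we apply that theorem only to a bounded number of sets at a time, and each application doubles the length of a tight path. We use a block version of the Monge condition [7].

**Definition.** Let $X_1,X_2,\dots$ be disjoint sets of nodes of one kind, and let $Y_1,Y_2,\dots$ be disjoint sets of the other kind. The two lists are *Monge* if

$$\alpha(x,y)+\alpha(x',y')<\alpha(x,y')+\alpha(x',y)\tag{7}$$

whenever $x$ belongs to an earlier set than $x'$, and $y$ belongs to an earlier set than $y'$.

This property is symmetric in the two lists. It is preserved by taking sublists or subsets, and by reversing both lists.

Let $R$ be a power of two such that every coloring of the 2-element subsets of an $R$-set with $17!$ colors has a monochromatic 34-set. Put $A=R\,2^{R^3}$. A set of regions is *$h$-large* if it has at least $A^h$ elements. A set of points is *$h$-large* if it has at least $2^{A^{3h}}$ elements.

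**Lemma 10.** *Let $h\ge1$. Let $X$ be an $h$-large set of one kind, and let $Y_1,\dots,Y_{17}$ be disjoint $h$-large sets of the other kind. There are disjoint $(h-1)$-large sets $X_1,\dots,X_{34}\subset X$, $(h-1)$-large sets $Y'_t\subset Y_t$, and a permutation $\pi$ such that $(X_1,\dots,X_{34})$ and $(Y'_{\pi(1)},\dots,Y'_{\pi(17)})$ are Monge.*

*Proof.* Shrink every set to the least permitted size, which is a power of two, and divide $X$ into $R$ equal parts. We now have at most $R$ sets of each kind, and at most $17A^h$ regions in all.

We repeatedly use the following fact. Given two disjoint sets of even size in a linear order, we can keep half of each so that one half entirely precedes the other. Indeed, keep the lower half of the set with the smaller lower median, and the upper half of the other set.

First, for every two point sets and every two regions $i,i'$, apply this fact to the values $\alpha(p,i)-\alpha(p,i')$, which are distinct by (4). Each point set is halved at most $R(17A^h)^2$ times. Afterwards, for two point sets $U,U'$, the order of the regions by $\alpha(p,i)-\alpha(p',i)$ is the same for all $p\in U$ and $p'\in U'$.

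Second, apply the fact to each of these fewer than $R^2$ orders and every two region sets. Each region set is halved at most $R^3$ times.

Each region set retains at least $A^h/(R2^{R^3})=A^{h-1}$ elements. The logarithm of the size of each point set is at least

$$A^{3h}-\log R-289RA^{2h}\ge A^{3(h-1)}.$$

Thus all the sets are $(h-1)$-large. For nodes from four different sets, the validity of (7) now depends only on those sets.

Choose a representative from every set, with $y_t\in Y'_t$, and number the $R$ parts of $X$. For two parts with representatives $x,x'$, in that order, take as their color the permutation that sorts the 17 values $\alpha(x,y_t)-\alpha(x',y_t)$ increasingly. Thirty-four parts of a single color give the result. □

A *frame of order $h$* is a tuple $(a,X,b;Y_1,\dots,Y_{17})$ such that $(\{a\},X,\{b\})$ and $(Y_1,\dots,Y_{17})$ are Monge, and $X$ and all the $Y_t$ are $h$-large. The nodes $a,b$ may be of either kind. The next lemma finds two smaller frames inside a frame, with the roles of points and regions exchanged.

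**Lemma 11.** *A frame of order $h$ contains a tight path from $a$ to $b$ with at least $2^{h+1}$ edges, whose inner nodes lie in $X\cup Y_1\cup\dots\cup Y_{17}$.*

*Proof.* For $h=0$, take $a,y,b$ with any $y\in Y_1$.

For $h\ge1$, apply Lemma 10. By the Erdős–Szekeres theorem [6], a permutation of $17=4^2+1$ elements has a monotone subsequence of length 5. Take such a subsequence of $\pi$, and reverse both lists if it decreases. This gives five of the sets $Y'_t$, in their original order, which we call $Z_1,\dots,Z_5$. The lists

$$(\{a\},X_1,\dots,X_{34},\{b\})\quad\text{and}\quad(Z_1,\dots,Z_5)\tag{8}$$

are Monge.

Choose $z_1\in Z_1$, $z_3\in Z_3$ and $z_5\in Z_5$. Then

$$(z_1,Z_2,z_3;X_1,\dots,X_{17})\quad\text{and}\quad(z_3,Z_4,z_5;X_{18},\dots,X_{34})$$

are frames of order $h-1$. By induction, they contain tight paths $P$ from $z_1$ to $z_3$ and $Q$ from $z_3$ to $z_5$. These paths share only $z_3$. Let $v_0,\dots,v_m$ be the path $a,P,Q,b$. It has at least $2^{h+1}$ edges, and it remains to check that it is tight.

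We prove $\sigma(s,t)\ge0$ by induction on $t-s$. This is clear if $t-s=1$, or if $v_s$ and $v_t$ both lie on $P$ or both lie on $Q$. For $s<r<r+1<t$ with $r-s$ odd, (5) gives

$$\sigma(s,t)-\sigma(s,r)-\sigma(r+1,t)=\alpha(v_s,v_t)+\alpha(v_r,v_{r+1})-\alpha(v_s,v_r)-\alpha(v_{r+1},v_t).$$

By (7), the right side is positive if, in the lists (8), $v_s$ belongs to an earlier set than $v_{r+1}$, and $v_r$ belongs to an earlier set than $v_t$. It is enough to find such an $r$ in each remaining case.

1. If $v_s=a$, take $v_r=z_1$. Then $v_{r+1}\in X$, and $v_t\in Z_2\cup\dots\cup Z_5$.
2. If $v_t=b$, take $v_{r+1}=z_5$. Then $v_r\in X$, and $v_s\in Z_1\cup\dots\cup Z_4$.
3. Otherwise $v_s$ lies on $P$, $v_t$ lies on $Q$, and neither is $z_3$.
   - If $v_s\in X_1\cup\dots\cup X_{17}$, take $v_r=z_3$. Then $v_{r+1}\in X_{18}\cup\dots\cup X_{34}$ and $v_t\in Z_4\cup Z_5$.
   - If $v_s\in Z_1\cup Z_2$, take $v_{r+1}=z_3$. Then $v_r\in X_1\cup\dots\cup X_{17}$ and $v_t\in X_{18}\cup\dots\cup X_{34}$.

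The path is tight by Lemma 1. □

*Proof of Theorem 8.* Put $\mu=\min\{k,\log n\}$ and $c=1/(3\log A)$. Every path with two edges is tight, so $\ell(S)\ge1$. This settles the case $\mu<A^3$.

Otherwise, let $h\ge0$ be the largest integer with $A^{3(h+1)}\le\mu$. Then $2^h>\mu^c/4$. The set $S$ is $(h+1)$-large, and there are 17 disjoint $(h+1)$-large sets of regions. Apply Lemma 10, and choose $a\in X_1$ and $b\in X_3$. Then $(a,X_2,b;Y'_{\pi(1)},\dots,Y'_{\pi(17)})$ is a frame of order $h$.

Remove the points $a$ and $b$ from the path given by Lemma 11. What remains is a tight path between two regions, containing at least $2^h-1$ points. By Theorem 2,

$$\ell(S)\ge\max\{1,\ \mu^c/4-1\}\ge\mu^c/8.\qquad\square$$

We remark that our constant $c$ is very small. The bounds determine when $L(n,k)$ is subpolynomial in $k$, but not its order of growth. In particular, we do not know whether $L(k,k)$ is polylogarithmic, as the switching cost of unrestricted rules is.
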